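# The Memory Cost of a Universal Sign Pattern in Simple Cycle Reservoirs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A simple cycle reservoir (SCR) with $N$ units takes its input signs from the first $N$ terms of one fixed sequence. A linear SCR has nearly optimal memory capacity if the circulant matrix of these signs is regular. Signs chosen separately for each $N$ can even make this matrix almost orthogonal up to scale. We ask how well one sequence can serve all sizes. For thresholds $\tau$ between $N^{1/4}\log^5N$ and a small multiple of $\sqrt N$, we count the singular values below $\tau$ and average over the sizes up to $N$. We show that the slowest possible growth of this average is $\tau^2/\sqrt N$, up to logarithmic factors. In particular, every sign sequence gives a condition number of at least $N^{1/4-o(1)}$ for infinitely many $N$. Suppose that the input is i.i.d. and that the readout discards state directions whose variance is below a small fixed fraction of the mean. Then every sequence loses at least $N^{1/2-o(1)}$ units of memory for infinitely many $N$. Conversely, there is a sequence that loses only $O(\sqrt N)$ units, and gives a regular matrix, at every large size.**

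***Index Terms*—Reservoir computing, Simple cycle reservoir, Memory capacity, Circulant matrices, Littlewood polynomials**

## I. Introduction

Reservoir computing models process a time series with a fixed dynamical system and a trained readout. Rodan and Tiňo [1] showed that the fixed part can be very simple. Their SCR is a ring of $N$ units with one common weight, and its input weights differ only in sign. They proposed to take the signs from a *universal* pattern: one infinite sequence, obtained for example from the digits of $\pi$, whose first $N$ terms are used at size $N$. They also proved that a linear SCR can come arbitrarily close to Jaeger's memory bound $N$ [2], provided that the matrix $\Omega_N$ of cyclic rotations of the input vector is regular.

These two contributions do not automatically fit together. Among the first 10, 30 and 40 decimal digits of $\pi$, exactly half are at least 5. At those sizes the signs of [1] sum to zero, so $\Omega_N$ is singular. For a sequence of coin tosses this almost surely happens infinitely often. Moreover, regularity alone is not enough for a readout of finite precision, which cannot use directions of very small variance.

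If the signs may be redesigned for each size, the difficulty disappears. Flat Littlewood polynomials [3] give circulant sign matrices of bounded condition number [4]. The recent ultraflat construction [5] brings the condition number down to $1+o(1)$.

In this paper we show that a universal pattern cannot match these constructions, and we determine the gap. We prove: **1)** a lower bound on the number of small singular values, valid for every bounded sequence of input weights; and **2)** the existence of a sign sequence that attains this bound up to logarithmic factors.

Section II relates singular values to memory capacity. Section III states the results and outlines the arguments. Sections IV and V contain the discussion and conclusion. The proofs of the two theorems are in the appendices.

## II. Simple Cycle Reservoirs

Fix real weights $V_1,V_2,\dots$ with $|V_n|\le1$. We call the sequence a *sign pattern* if all $V_n=\pm1$. At size $N$, put $V=(V_1,\dots,V_N)^T$ and let $\mathrm{rot}_k$ denote cyclic rotation by $k$ places. The linear SCR with ring weight $0<r<1$ has state

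$$x(t)=\sum_{k\ge0}r^k\,\mathrm{rot}_k(V)\,s(t-k).$$

The input $s$ is i.i.d. with mean 0 and variance 1. Let $MC_k$ be the largest squared correlation between $s(t-k)$ and a linear readout of $x(t)$. The memory capacity is $MC=\sum_{k\ge1}MC_k$. Put

$$\Omega_N=(\mathrm{rot}_0(V),\dots,\mathrm{rot}_{N-1}(V)),\qquad \epsilon=1-r^{2N}.$$

Theorem 1 of [1] states that $MC=N-\epsilon$ when $\Omega_N$ is regular. As in [1], we fix $\epsilon\in(0,1)$ and let it determine $r$.

Write $e(\theta)=e^{2\pi i\theta}$ and

$$P_N(\theta)=\sum_{n=1}^NV_n\,e(n\theta).$$

The singular values of the circulant $\Omega_N$ are $|P_N(k/N)|$, $0\le k<N$. For a sign pattern their root mean square is $\sqrt N$. We study

$$D_N(\tau)=\#\{0\le k<N:\ |P_N(k/N)|\le\tau\}.$$

This number measures the memory lost by a pseudo-inverse readout with a cutoff. Let $R$ be the state covariance matrix. Denote by $MC^\tau$ the capacity when the readout may use only the eigenvectors of $R$ with eigenvalue above $\tau^2/\epsilon$.

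*Proposition 1:* $\;N-1-D_N\big(\tau/\sqrt{1-\epsilon}\big)\le MC^\tau\le N-D_N(\tau)$.

*Proof:* With $p_k=r^k\mathrm{rot}_k(V)$ we have

$$R=\sum_{k\ge0}p_kp_k^T=\epsilon^{-1}\,\Omega_N\,\mathrm{diag}(1,r^2,\dots,r^{2N-2})\,\Omega_N^T.$$

Hence $(1-\epsilon)\Omega_N\Omega_N^T\preceq\epsilon R\preceq\Omega_N\Omega_N^T$. The number of retained orthonormal eigenvectors $u_i$, with eigenvalues $\lambda_i$, therefore lies between $N-D_N(\tau/\sqrt{1-\epsilon})$ and $N-D_N(\tau)$. The capacity at delay $k$ is $\sum_i(u_i^Tp_k)^2/\lambda_i$. Its sum over $k\ge0$ equals the number of retained eigenvectors, and the term $k=0$ lies in $[0,1]$. ∎

For a sign pattern, the mean eigenvalue of $R$ lies between $(1-\epsilon)N/\epsilon$ and $N/\epsilon$. Thus $\tau=c\sqrt N$ is a cutoff at a constant fraction of the mean variance.

## III. Memory Capacity of Universal Sign Patterns

Throughout, $\log$ has base 2. For a threshold function $\tau$, define the mean loss over the sizes up to $X$ by

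$$\overline D(X)=\frac1X\sum_{N\le X}D_N(\tau(N)).$$

### A. Lower Bound

*Theorem 1:* Let $|V_n|\le1$ for all $n$. Let $\tau$ be nondecreasing, and suppose that for all large $N$,

$$N^{1/4}\log^5N\le\tau(N)\le\sqrt N,\qquad \tau(2N)\le2\tau(N).$$

Then for infinitely many $X$,

$$\overline D(X)\ge\frac{\tau(X)^2}{\sqrt X\,\log^8X}.$$

The proof is in Appendices A and B.

Taking the smallest allowed $\tau$ makes $X\overline D(X)$ unbounded. So for infinitely many $N$, the matrix $\Omega_N$ has a singular value of at most $N^{1/4}\log^5N$. For a sign pattern, its condition number at those sizes is at least $N^{1/4}/\log^5N$.

The obstruction is topological. By Jensen's formula, the polynomials $\sum_{n\le N}V_nz^n$ can grow on most of the unit circle only if zeros keep entering the unit disc. Adding a unit changes the polynomial by at most 1, so each entering zero leaves a dip in $|P_N|$ that persists over many sizes. Meanwhile the sampling points $k/N$ move, and some of them fall into the dip. A dip can escape them if it is very steep or lies near a rational with small denominator. The main work is to show that the *net* number of zeros entering in these two ways is too small.

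### B. A Matching Sign Pattern

*Theorem 2:* There are a sign pattern and constants $c_0,C>0$ with the following properties.

1) For all large $N$, the matrix $\Omega_N$ is regular, $\|\Omega_N\|\le C\sqrt N$, and $D_N(c_0\sqrt N)\le C\sqrt N$.

2) Suppose that $\tau$ is eventually nondecreasing and that $1\le\tau(N)\le c_0\sqrt N$ for large $N$. Then for all large $X$,

$$\overline D(X)\le C\,\frac{\tau(X)^2\log^6X}{\sqrt X}.$$

The proof is in Appendix C. The pattern consists mainly of long blocks that sweep through the frequencies. As a block is appended, the spectrum is raised to a higher level behind a bounded number of moving fronts. Only $O(\sqrt N)$ sampling points lie in a transition region at any one size.

With $\tau(N)=N^{1/4}/\log^4N$, part 2 gives $\overline D(X)\to0$. This pattern therefore has condition number $O(N^{1/4}\log^4N)$ outside a set of sizes of density zero.

Table I combines the theorems with Proposition 1. Its last row follows from the central limit theorem, since $P_N(k/N)/\sqrt N$ is asymptotically a standard complex Gaussian, uniformly over $k\ne0,N/2$.

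**TABLE I.** Memory lost at cutoff $\tau=c\sqrt N$, for fixed $\epsilon$ and small fixed $c>0$.

| Input signs | $N-MC^\tau$ |
|---|---|
| Redesigned for each size [3]–[5] | at most 1 |
| Any universal pattern | at least $c^2\sqrt N/\log^8N$ for infinitely many $N$ |
| The pattern of Theorem 2 | $O(\sqrt N)$ for all $N$ |
| Fair coin tosses | $\Theta(N)$ in expectation |

## IV. Discussion

Later work on the SCR has established that linear cycle reservoirs with polynomial readouts are universal approximators [6], [7]. There the signs are chosen to suit the target. Tiňo [8] compared periodic and aperiodic patterns through their temporal kernels. Ballarin, Grigoryeva and Ortega [9] showed that ill-conditioning explains much of the gap between theoretical and computed memory capacities. Our results show that some ill-conditioning is forced merely by reusing one pattern at all sizes.

Well-conditioned sign matrices have been constructed one size at a time [4], [5], [10]. The closest result known to us for a single infinite sequence is due to Erdélyi [11]. He proved that the partial sums of a power series with unimodular coefficients are not ultraflat, that is, $|P_N|/\sqrt N$ cannot tend to 1 uniformly on the circle. Theorem 1 gives a failure by a power of $N$, locates it at the $N$-th roots of unity, and counts the failures. Its proof applies unchanged to complex weights of modulus at most 1.

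Theorem 1 uses only classical tools, including the averaging of Jensen's formula over target values familiar from value distribution theory. Theorem 2 relies on two results from the preprints [5], [12], which we state in Appendix C. The idea of sampling a bounded function along quadratic paths whose frequencies fill disjoint arcs also comes from that work. Our rounding adapts [5], [13], [14]. What we add is control of every partial sum, the assembly of blocks into one sequence, and the estimates at the roots of unity.

The results have several limits. They concern linear reservoirs and a hard spectral cutoff. They are asymptotic, and their logarithmic factors are too large to give information at the sizes tested in [1]. The pattern of Theorem 2 is shown to exist, but we give no formula for it. Finally, the two theorems match for the mean loss. We do not know whether a sign pattern can have condition number $N^{1/4+o(1)}$ at *every* large size.

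## V. Conclusion

We asked how much memory a linear SCR gives up by using one sign pattern for all reservoir sizes. We have shown:

1) No universal pattern is well conditioned at all sizes.

2) Over the common range of Theorems 1 and 2, the optimal growth of the mean number of singular values below $\tau$ is $\tau^2/\sqrt N$, up to logarithmic factors.

3) With i.i.d. input and a small fixed relative cutoff, the best capacity that one pattern can guarantee at all large sizes is $N-N^{1/2+o(1)}$.

## Appendix A: Notation and Auxiliary Results

Let $L$ be a large integer and $X=2^L$. From now on $t\in[X,2X]$ denotes a real reservoir size, and $P_t$ is defined by linear interpolation between integers. Thus $|P_t-P_{t'}|\le|t-t'|$. We write $P_t'$ for the derivative in $\theta$, and $\|\theta\|$ for the distance from $\theta$ to the nearest integer.

Divide $\mathbb T=\mathbb R/\mathbb Z$ into $X$ equal *cells*. For a cell $I$, let $I^*$ be its union with its two neighbours. We work on the cylinder $[X,2X]\times\mathbb T$. A segment is *horizontal* if $t$ is fixed on it and *vertical* if $\theta$ is fixed.

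For $\Delta\ge1$, define a one-form on $\mathbb C$ by

$$\alpha_\Delta=\frac{\mathrm{Im}(\bar w\,dw)}{2\pi\max(|w|^2,\Delta^2)}=\min\Big(1,\frac{|w|^2}{\Delta^2}\Big)\frac{d\arg w}{2\pi}.$$

It is the average of $d\arg(w-\zeta)/2\pi$ over the disc $|\zeta|\le\Delta$. Its coefficients are bounded and Lipschitz, uniformly in $\Delta$. Its exterior derivative is the uniform probability measure on that disc. The *winding* of a segment in the cylinder is the integral of $\alpha_\Delta$ along its image under $(t,\theta)\mapsto P_t(\theta)$. Let $A_\Delta(t)$ be the winding of $\{t\}\times\mathbb T$.

*Lemma 1:* Let $\Sigma$ be an arc of length at most $3/X$, and let $t\in[X,2X]$.

(a) The winding of $\{t\}\times\Sigma$ is $O(L)$.

(b) $\int_\Sigma\mathbf 1\{|P_t|\le\Delta\}\,|P_t'|\,d\theta=O(L\Delta)$.

(c) If $\Sigma$ has length $1/X$ and $|P_t|\le M$ on $\Sigma$, where $M\ge1$, then $|P_t'|\le3L^2MX$ on $\Sigma$.

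*Proof:* Let $p$ be the Taylor polynomial of $P_t$ of degree $L$ at the midpoint of $\Sigma$. We have $|P_t^{(m)}|\le2X(4\pi X)^m$, and $L!$ grows faster than any power of $X$. Hence $|P_t-p|+|P_t'-p'|\le X^{-5}$ on $\Sigma$.

(a) Each linear factor of $p$ has total argument variation at most $\pi$ on the real line. So the winding for $p$ has modulus at most $L/2$. Replacing $p$ by $P_t$ changes it by $o(1)$.

(b) Each of $\mathrm{Re}\,p$ and $\mathrm{Im}\,p$ has at most $L$ monotone pieces. Each piece has variation at most $4\Delta$ on the set where $|p|\le2\Delta$.

(c) Apply Markov's inequality, $\max_\Sigma|p'|\le2L^2X\max_\Sigma|p|$. ∎

Let $J$ range over the intervals obtained by repeatedly halving $[X,2X]$ down to length 1. Let $P_J$ be the increment of $P_t$ across $J$, and put

$$S(\theta)=\sum_J|P_J(\theta)|^2,\qquad S_I=\sum_J\max_{I^*}|P_J|^2.$$

Parseval's identity gives $\int|P_J|^2\le|J|$ and $\int|P_J'|^2\le(4\pi X)^2|J|$. For smooth $f$ we also have $\max_{I^*}|f|^2\le X\int_{I^*}|f|^2+2\int_{I^*}|ff'|$. Therefore

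$$\int S=O(LX),\qquad \sum_IS_I=O(LX^2),\qquad \sum_I\max_{I^*}|P_X|^2=O(X^2).\tag{1}$$

Every interval $T\subset[X,2X]$ with integer endpoints splits into $O(L)$ of the intervals $J$.

*Lemma 2:* For such an interval $T$, the winding of $T\times\{\theta\}$ has modulus at most

$$O(L)+\Delta^{-2}\sum_{J\subset T}|P_J(\theta)|^2.$$

*Proof:* The image is a polygonal path. Starting with the shortest intervals, replace the chords of two halves $J_1,J_2$ by the chord of their parent whenever the parent lies in $T$. By Stokes' theorem, this changes the integral by at most the area of a triangle divided by $\pi\Delta^2$. That area is at most $(|P_{J_1}|^2+|P_{J_2}|^2)/4$. At the end $O(L)$ chords remain, and each contributes at most $1/2$. ∎

## Appendix B: Proof of Theorem 1

Suppose that the asserted inequality fails for all large $X$. For $X=2^L$ set

$$\Delta=\Delta_L=\tau(X)/3,\qquad M=\sqrt X\,L^3,\qquad \Lambda=3L^2M,\qquad Q=6\Lambda/\Delta.$$

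Then $X^{1/4}L^5/3\le\Delta\le\sqrt X/3$ and $Q\le54X^{1/4}$.

Call $(N,k)$ *bad* if $X\le N\le4X$, $0\le k<N$ and $|P_N(k/N)|\le3\Delta$. By our supposition, the number of bad pairs is

$$O(\sqrt X\,\Delta^2/L^8).\tag{2}$$

A *dip* is a point $(t,\theta)$ of the cylinder with $|P_t(\theta)|\le\Delta$. It is *visible* if both of the following hold:

(i) $\|q\theta\|>1/\Delta$ for all integers $1\le q\le Q$;

(ii) $|P_t|\le M$ throughout $[\theta,\theta+1/X]$, or throughout $[\theta-1/X,\theta]$.

### A. Visible Dips Are Rare

Cut $[X,2X]$ into intervals of length $\Delta$, the last possibly shorter. A *box* is the product of one of these intervals and a cell. We claim that

$$\text{only }O(X/L^3)\text{ boxes contain a visible dip.}\tag{3}$$

Let $(t,\theta)$ be a visible dip. We treat the first alternative in (ii), the second being symmetric. By Lemma 1(c), $|P_t'|\le\Lambda X$ on $[\theta,\theta+1/X]$.

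Dirichlet's theorem gives coprime $p,q$ with $1\le q\le\Delta$ and $|q\theta-p|\le1/\Delta$. By (i), $q>Q$. Put $\delta=\Delta/\Lambda<1$, so that $\delta q\ge6$.

As $N$ runs over $q$ consecutive integers, the points $N\theta$ lie within $1/q$ of the respective members of a set of $q$ equally spaced points of $\mathbb T$. At least $\delta q-3\ge\delta q/2$ of them therefore lie in $[-\delta,0]$ modulo 1. The interval $[t,t+\Delta]$ contains at least $\lfloor\Delta/q\rfloor\ge\Delta/(2q)$ disjoint runs of $q$ integers.

So for at least $\Delta^2/(4\Lambda)$ integers $N\in[t,t+\Delta]$, some $k/N$ lies in $[\theta,\theta+\delta/X]$. For each of these,

$$|P_N(k/N)|\le|P_t(\theta)|+\Lambda X\cdot\delta/X+(N-t)\le3\Delta.$$

Each bad pair arises in this way from $O(1)$ boxes. Dividing (2) by $\Delta^2/(4\Lambda)$ gives (3).

### B. Covering the Other Dips

*Strips.* Around each reduced fraction $p/q\in\mathbb T$ with $q\le Q$, take the closed arc of radius $u/(L^3qQ)$, where $u\in[1,2]$. There are at most $Q^2$ arcs, of total length at most $4/L^3$. They are disjoint, because distinct fractions with denominators $q,q'$ are at least $1/(qq')$ apart. Since $\Delta\ge L^3Q$, they cover every $\theta$ that violates (i).

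Let $\mathcal B$ be the set of their endpoints. The average of $\sum_{\theta\in\mathcal B}S(\theta)$ over $u\in[1,2]$ is at most $L^3Q^2\int S$. By (1), we can fix $u$ so that

$$\Delta^{-2}\sum_{\theta\in\mathcal B}S(\theta)=O(L^4Q^2X/\Delta^2)=O(X/L^6).\tag{4}$$

A *strip* is the product of $[X,2X]$ and one of these arcs.

*High rectangles.* For each cell $I$, divide $[X,2X]$ into *periods* as follows. Start with $t_0=X$. Let $t_{i+1}$ be the first integer $t\in(t_i,2X]$ with

$$\max_{I^*}|P_t-P_{t_i}|\ge M/8,$$

and call the period $[t_i,t_{i+1}]$ *complete*. If there is no such integer, end the last period at $2X$. For any $t,t'$ in one period, $|P_t-P_{t'}|\le M/4+2\le M/2$ on $I^*$.

For a period $T$, consider the set of $\theta\in I^*$ with $\max_{t\in T}|P_t(\theta)|\ge M$. If it is nonempty, the product of $T$ and its convex hull in $I^*$ is a *high rectangle*. These rectangles have three properties.

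1) They cover every dip that violates (ii). Such a dip has a point with $|P_t|>M$ within distance $1/X$ on each side.

2) Every subsegment of a vertical side has winding of modulus at most $1/2$. Indeed, its image lies in a disc of radius $M/2$ centred at a point of modulus at least $M$, and on this disc $\alpha_\Delta=d\arg w/2\pi$.

3) There are $O(X/L^4)$ of them. By the Cauchy–Schwarz inequality, a complete period $T$ satisfies $(M/8)^2\le O(L)\sum_{J\subset T}\max_{I^*}|P_J|^2$. So cell $I$ has $O(LS_I/M^2)$ complete periods, and it has at most one other. A cell with a high rectangle but no complete period has $\max_{I^*}|P_X|\ge M/2$. By (1), the total number is $O(L^2X^2/M^2)=O(X/L^4)$.

Let $U$ be the union of the strips and the high rectangles. Every dip outside $U$ is visible. The projection of $U$ to $\mathbb T$ meets $O(X/L^3+Q^2)=O(X/L^3)$ cells. Together with (3), this shows that

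$$\text{only }O(X/L^3)\text{ cells contain a point with }|P_X|\le\Delta.\tag{5}$$

### C. The Winding Grows Slowly

We next prove that

$$|A_\Delta(2X)-A_\Delta(X)|=O(X/L^2).\tag{6}$$

Let $\mu$ be the pullback of $d\alpha_\Delta$ to the cylinder. It is a signed measure. Since $|\partial_tP_t|\le1$, its density has modulus at most

$$\mathbf 1\{|P_t|\le\Delta\}\,|P_t'|/(\pi\Delta^2).$$

By Stokes' theorem, the measure of a rectangle is the winding of its boundary. Likewise, the left side of (6) is the modulus of the measure of the whole cylinder. By Lemma 1(b), every box has $|\mu|$-measure $O(L)$. So (3) gives $|\mu|(U^c)=O(X/L^2)$.

We evaluate $\mu(U)$ by inclusion–exclusion, omitting intersections of zero area. Since the strips are disjoint, three kinds of terms remain.

*Intersections of one or more high rectangles.* The members of such an intersection $\mathcal R$ come from distinct cells that are at most two places apart. They are determined by a member whose period starts last, together with the set of cells involved. So there are $O(X/L^4)$ such terms. Each $\mathcal R$ is a rectangle of width at most $3/X$ whose vertical sides lie in vertical sides of high rectangles. Lemma 1(a) and property 2 give $\mu(\mathcal R)=O(L)$. These terms total $O(X/L^3)$.

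*Intersections of such an $\mathcal R$ with a strip.* Strips have width at least $2/(L^3Q^2)>3/X$, so $\mathcal R$ meets at most two of them. The sides of the intersection contribute $O(L)$ as before, except for vertical sides at some $\theta\in\mathcal B$. To those we apply Lemma 2. Each segment $J\times\{\theta\}$ lies in $O(1)$ of the intersections $\mathcal R$. By (4), these terms total $O(X/L^3)$.

*Single strips.* Their horizontal sides split into $O(X/L^3+Q^2)$ pieces of length at most $1/X$. By Lemma 1(a), these contribute $O(X/L^2)$. By Lemma 2 and (4), their vertical sides contribute $O(LQ^2+X/L^6)$.

This proves (6).

Now let $a_L=A_{\Delta_L}(2^L)$. The forms $\alpha_{\Delta_L}$ and $\alpha_{\Delta_{L+1}}$ agree outside the disc of radius $\Delta_{L+1}$. Applying (5) and Lemma 1(a) at scale $L+1$ gives

$$|a_{L+1}-A_{\Delta_L}(2^{L+1})|=O(2^L/L^2).$$

With (6), we obtain $|a_{L+1}-a_L|=O(2^L/L^2)$. Summing over the scales yields

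$$A_{\Delta_L}(2^{L+1})=O(2^L/L^2).\tag{7}$$

### D. Contradiction with Jensen's Formula

Let $g_\Delta(w)$ be the average of $\ln|w-\zeta|$ over $|\zeta|\le\Delta$. Explicitly,

$$g_\Delta(w)=\begin{cases}\ln|w|,&|w|\ge\Delta,\\ \ln\Delta-\tfrac12+|w|^2/(2\Delta^2),&|w|\le\Delta.\end{cases}$$

This function is 1-Lipschitz in $w$. Put $f_N(z)=\sum_{n\le N}V_nz^n$ and

$$\Phi_\Delta(N,\rho)=\int_{\mathbb T}g_\Delta\big(f_N(\rho\,e(\theta))\big)\,d\theta.$$

By the argument principle, $A_\Delta(N)$ is the average over $|\zeta|\le\Delta$ of the number of zeros of $f_N-\zeta$ in the unit disc. Averaging Jensen's formula gives, for $0<\rho<1$,

$$0\le\Phi_\Delta(N,1)-\Phi_\Delta(N,\rho)\le A_\Delta(N)\ln(1/\rho).$$

Take $\rho=\exp(-2L/X)$. On $|z|=\rho$ we have $|f_{2X}-f_X|\le X\rho^X\le1/X$. Using (7),

$$\Phi_\Delta(2X,1)\le\Phi_\Delta(2X,\rho)+O(1/L)\le\Phi_\Delta(X,\rho)+O(1/L)\le\Phi_\Delta(X,1)+O(1/L).$$

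Replacing $\Delta_L$ by $\Delta_{L+1}\le2\Delta_L$ increases $g$ by at most $\ln2$, and only where $|w|\le\Delta_{L+1}$. By (5) at scale $L+1$, this increases the left side by $O(1/L^3)$. Thus

$$\Phi_{\Delta_{L+1}}(2^{L+1},1)\le\Phi_{\Delta_L}(2^L,1)+O(1/L).$$

It follows that $\Phi_{\Delta_L}(2^L,1)\le O(\ln L)$. But $g_{\Delta_L}\ge\ln\Delta_L-\frac12\ge(L\ln2)/4$ for large $L$. This contradiction proves the theorem. ∎

## Appendix C: Proof of Theorem 2

We use three known results.

*Fact 1* ([5, Sec. 4], after normalizing the supremum to at most 1): For every small $\eta>0$ there are an integer $m$, a vector $v\in\mathbb R^m$, and a real trigonometric polynomial $F(y)=\sum_{a\in\mathcal A}c_a\,e(a\cdot y)$ on $\mathbb T^m$ with $|F|\le1$, as follows. The set $\mathcal A\subset\mathbb Z^m\setminus\{0\}$ consists of at least two pairs $\pm a$, and distinct pairs are nonparallel. The numbers $w_a=|a\cdot v|$ are positive, and

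$$1-\eta\le\sum_{a\in\mathcal A}w_a<1,\qquad 1-\eta\le|c_a|^2/w_a\le4.$$

*Fact 2* ([12, Lemma 3.1], restated in [5, Sec. 5]): For such $\mathcal A$ and $w_a$, there are $H\ge1$ and $y_1,\dots,y_H\in\mathbb T^m$ such that the closed arcs with centres $a\cdot y_h$ and lengths $w_a/H$, for $a\in\mathcal A$ and $1\le h\le H$, are pairwise disjoint.

*Fact 3* ([13], letting the tolerance tend to zero): Let $z\in[-1,1]^s$, let $v_j\in\mathbb R^s$, and let $\lambda_j\ge0$ satisfy $\sum_j\exp(-\lambda_j^2/16)\le s/16$. Then some $z'\in[-1,1]^s$ has at least $s/2$ coordinates equal to $\pm1$ and satisfies $|\langle z'-z,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$.

### A. Rounding All Partial Sums

For $z\in\mathbb R^n$, write $\|z\|_*=\max_{t,\theta}\big|\sum_{i\le t}z_i\,e(i\theta)\big|$.

*Lemma 3:* If $x\in[-1,1]^n$ and $\sum_i(1-|x_i|)\le\eta n$, then some $b\in\{\pm1\}^n$ satisfies $\|b-x\|_*\le1+O(\eta^{1/8}\sqrt n)$, with an absolute implied constant.

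*Proof:* By padding with ones, we may assume that $n$ is a power of 2. We first show that any set of $s$ coordinates carries a sign vector $\xi$, zero elsewhere, with

$$\|\xi\|_*=O\big(\sqrt n\,(s/n)^{1/8}\big).\tag{8}$$

Take every dyadic interval $J\subset\{1,\dots,n\}$, of length $n2^{-l}$, and every multiple $\theta\in\mathbb T$ of $1/(16|J|)$. Use as vectors the real and imaginary parts of $(\mathbf 1_J(i)e(i\theta))_i$, restricted to the $s$ coordinates. For each $l$ there are $32n$ vectors, with norms at most

$$\min(s,n2^{-l})^{1/2}\le\sqrt n\,(2^{-l}s/n)^{1/4}.$$

Assign them $\lambda=C_1(2^ln/s)^{1/8}$. Since $e^{-y}\le24/y^4$ for $y>0$, Fact 3 applies when $C_1$ is a large absolute constant.

By Bernstein's inequality, the maximum of a trigonometric sum over $J$ is at most twice its maximum on our grid. So the sum of $z'-z$ over $J$ is $O(\sqrt n\,(2^{-l}s/n)^{1/8})$ at every frequency. An initial segment is a union of dyadic intervals of distinct lengths. Hence $\|z'-z\|_*=O(\sqrt n\,(s/n)^{1/8})$. Start from $z=0$ and repeat on the coordinates not yet equal to $\pm1$. Their number at least halves each time, which gives (8).

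Now write $x_i=\sigma_i(1-2p_i)$ with $\sigma_i=\pm1$ and $p_i=(1-|x_i|)/2$. Round the $p_i$ down to multiples of $2^{-l_0}$, with $l_0$ so large that $x$ changes by at most 1 in $\|\cdot\|_*$.

For $l=l_0,\dots,1$, consider the coordinates where $p_i$ is an odd multiple of $2^{-l}$. Choose $\xi$ on them by (8), and negate it if necessary so that $\sum\sigma_i\xi_i\le0$. Add $2^{-l}\sigma_i\xi_i$ to $p_i$. The $p_i$ stay in $[0,1]$ and become multiples of $2^{1-l}$. Their sum never increases, so step $l$ involves at most $2^l\eta n$ coordinates.

At the end every $p_i$ is 0 or 1. These steps change $x$ by $O\big(\sqrt n\sum_l2^{-l}(2^l\eta)^{1/8}\big)=O(\eta^{1/8}\sqrt n)$. ∎

### B. Sweeping Blocks

*Lemma 4:* There is an integer $K$ such that, for every large $n$, some block of signs $b_i$ of length between $n/2$ and $2n$ has the following properties. Its partial sums $Y_t(\theta)=\sum_{i\le t}b_i\,e(i\theta)$ satisfy $|Y_t|\le K\sqrt n$ everywhere. For each $t$ there are at most $K$ arcs, each of length at most $K/\sqrt n$, outside which every $\theta$ satisfies

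$$|Y_t(\theta)|\le\sqrt n/1000\qquad\text{or}\qquad\sqrt n/2\le|Y_t(\theta)|\le3\sqrt n.$$

For the whole block, the second alternative holds at all such $\theta$.

*Proof:* We start with a standard estimate. Let $\phi$ be a real quadratic with $|\phi''|=\gamma/n$, where $\gamma>0$ is fixed. Suppose that the arc $\Sigma=-\phi'([0,T])$ has length at most $1/2$. Put $Z(\theta)=\sum_{1\le i\le T}e(\phi(i)+i\theta)$, and let $\rho$ be the distance in $\mathbb T$ from $\theta$ to the endpoints of $\Sigma$. Then

$$|Z(\theta)|=O_\gamma(\sqrt n),\qquad |Z(\theta)|=\sqrt{n/\gamma}\;\mathbf 1_\Sigma(\theta)+O(1/\rho).\tag{9}$$

To see this, shift $\theta$ by an integer so that $|\phi'+\theta|\le3/4$ on $[0,T]$. The sum then differs from the corresponding integral by $O(1)$ [15, Lemma 4.8]. The first bound follows from the boundedness of Fresnel integrals. If $\theta\notin\Sigma$, the first derivative test [15, Lemma 4.2] bounds the integral by $O(1/\rho)$. If $\theta\in\Sigma$, the same test bounds the two tails outside $[0,T]$, while the integral over $\mathbb R$ has modulus $\sqrt{n/\gamma}$.

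Fix a small $\eta$ and the data of Facts 1 and 2. For each $h\le H$, form the piece

$$F\Big(i\,y_h+\frac{(i-n/(2H))^2}{2n}\,v\Big),\qquad1\le i\le n/H.$$

Its term with index $a$ is $c_a\,e(\phi(i))$, with $\gamma=w_a$. The associated arc $\Sigma$ has centre $-a\cdot y_h$ and length $w_a/H$.

The complement of all these arcs is symmetric and has length at most $\eta$. For each of its intervals in $[0,1/2]$, with endpoints $\beta<\beta'$, form a further piece

$$\cos2\pi\Big(\beta i+\frac{i^2}{8n}\Big),\qquad1\le i\le4n(\beta'-\beta).$$

This piece has two terms, each with coefficient $1/2$ and $\gamma=1/4$. Their arcs are $\pm[\beta,\beta']$.

Concatenate all the pieces into a vector $x$ with entries in $[-1,1]$. Its length lies between $n-H$ and $(1+2\eta)n$. Shifting a piece multiplies its sum by a factor of modulus 1.

Every partial sum of $x$ is therefore a combination of $O_\eta(1)$ sums of type (9), whose arcs have disjoint interiors. It is $O_\eta(\sqrt n)$ everywhere. Remove neighbourhoods of radius $C_\eta/\sqrt n$ of the endpoints of these arcs, with $C_\eta$ so large that the error terms in (9) total at most $\eta\sqrt n$ elsewhere. At each remaining point there is at most one main term. The modulus there is thus at most $\eta\sqrt n$, or else lies between $(1-2\eta)\sqrt n$ and $(2+\eta)\sqrt n$. For the whole vector the arcs cover $\mathbb T$, so the second case holds.

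Parseval's identity now gives $\sum x_i^2\ge(1-5\eta)n$ for large $n$. Hence

$$\sum(1-|x_i|)\le\sum(1-x_i^2)\le7\eta n.$$

Apply Lemma 3, with $\eta$ a sufficiently small absolute constant. ∎

### C. The Pattern

Put $n_j=10^{4j}$. Choose $d$ with $K\sum_{i\ge d}100^{-i}\le0.01$, and put $K_1=(d+1)K$. Choose $q_0\ge3$ such that Euler's function satisfies $\varphi(q)>K_1$ for all $q>q_0$, and put $W=q_0!$.

The pattern is a concatenation of stages, one for each sufficiently large $j$. Stage $j$ has three parts:

1) a *periodic segment* of length $100KW\sqrt{n_j}$, in which $V_n=-1$ if $W$ divides the absolute position $n$, and $V_n=1$ otherwise;

2) a *random segment* of $\lfloor n_j/j^2\rfloor$ independent fair signs;

3) a fixed *block* given by Lemma 4 with $n=n_j$.

We show that almost every outcome has the required properties. Let $N$ be large and lie in stage $j$. Put $\nu=\sqrt{n_{j-1}}$, which is of order $\sqrt N$. We estimate the contribution of each kind of part to $P_N$.

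*Random segments.* Apply Hoeffding's inequality to every partial sum of the $j$-th random segment at $n_j^2$ equally spaced frequencies. Between these frequencies the sums change by $O(1)$. By the Borel–Cantelli lemma, the segment almost surely has $\|\cdot\|_*$ norm $O(\sqrt{n_j/j})$. All random segments together therefore contribute $o(\nu)$, uniformly in $\theta$.

*Blocks.* Together they contribute at most $102K\nu$ everywhere. Remove the at most $K_1$ exceptional arcs of blocks $j-d,\dots,j-1$ and of the part of block $j$ present so far. Elsewhere, the blocks before $j-1$ contribute at most $(3/99+0.01)\nu<0.05\nu$. So the sum of the blocks up to $j-1$ has modulus between $0.45\nu$ and $3.05\nu$. The present part of block $j$ has modulus at most $0.1\nu$ or at least $50\nu$. In both cases the total has modulus at least $0.35\nu$.

*Periodic segments.* Together they contribute $O(\nu)$ everywhere. Let $\rho$ be the distance from $\theta$ to the multiples of $1/W$. Summing geometric series shows that any initial part of the $i$-th segment contributes

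$$O\big(\min(100^i,1/\rho)\big)=O\big((100^i/\rho)^{1/2}\big).$$

The total is $O(\sqrt{\nu/\rho})$. This is at most $0.05\nu$ outside arcs of length $O(1/\nu)$ around the multiples of $1/W$.

Let $E_N$ be the union of all the removed arcs. It does not depend on the random signs. It consists of at most $K_1+W$ arcs of length $O(N^{-1/2})$, so it contains $O(\sqrt N)$ of the points $k/N$. Almost surely, for all large $N$,

$$|P_N|=O(\sqrt N)\ \text{ on }\mathbb T,\qquad |P_N|\ge\nu/4>c_0\sqrt N\ \text{ outside }E_N,\tag{10}$$

for a suitable constant $c_0>0$. This proves both inequalities in part 1.

### D. Regularity

At a multiple of $1/W$, each full period of a periodic segment contributes $W-2$ if $\theta=0$, and $-2$ otherwise. These contributions have the same sign in all stages. The periodic segments therefore contribute at least $200K\nu-W$ in modulus. This exceeds the bound $102K\nu+o(\nu)$ on everything else, so $P_N$ does not vanish at such points.

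Suppose that $P_N(k/N)=0$, and let $q\le N$ be the reduced denominator of $k/N$. Then $q$ does not divide $W$, so $q>q_0$. The coefficients of $P_N$ are integers and cyclotomic polynomials are irreducible. Hence $P_N$ vanishes at all $\varphi(q)$ reduced fractions with denominator $q$. By (10), they all lie in $E_N$.

If $q\le N^{1/4}$, these fractions are at distance at least $1/(qW)$ from the multiples of $1/W$, and so miss the $W$ arcs around them. Each of the other arcs contains at most one fraction. This contradicts $\varphi(q)>K_1$.

If $q>N^{1/4}$, then $E_N$ contains only $O(1+q/\sqrt N)=O(\sqrt q)$ of the fractions. For large $N$ this is less than $\varphi(q)$, again a contradiction. Hence $\Omega_N$ is regular.

### E. The Mean Loss

For $N$ in stage $j$, condition on all signs except the random segment of stage $j-1$. Its length $s$ is of order $N/\log^2N$. Identify $\mathbb C$ with $\mathbb R^2$. Esseen's inequality [16, Sec. 7.3] states that any random vector $Y$ in $\mathbb R^2$ satisfies

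$$\sup_w\Pr(|Y-w|\le1)=O\Big(\int_{|\xi|\le1}\big|\mathbb E\,e^{i\langle\xi,Y\rangle}\big|\,d\xi\Big).$$

For $Y=P_N(\theta)$, the integrand is

$$\prod_n|\cos\langle\xi,e(n\theta)\rangle|\le\exp(-G(\xi)/2),\qquad G(\xi)=\sum_n\langle\xi,e(n\theta)\rangle^2,$$

where $n$ runs over the segment. The eigenvalues of $G$ are $\frac12\big(s\pm|\sum_ne(2n\theta)|\big)$. The larger is always at least $s/2$. If $\|2\theta\|\ge1/s$, the smaller is at least $s/4$.

Cover a disc of radius $\tau\ge1$ by $O(\tau^2)$ unit discs. We find that $\Pr(|P_N(\theta)|\le\tau)$ is $O(\tau^2/s)$ when $\|2\theta\|\ge1/s$, and is $O(\tau^2/\sqrt s)$ in every case.

There are $O(\sqrt N)$ points $k/N$ in $E_N$, and $O(\log^2N)$ points with $\|2k/N\|<1/s$. So the expected number of $k/N\in E_N$ with $|P_N(k/N)|\le\tau$ is $O(\tau^2\log^3N/\sqrt N)$.

Let $B(X,\tau)$ be the sum of these counts over $N\le X$, omitting a fixed number of initial stages. Then $\mathbb E\,B(X,\tau)=O(\tau^2\sqrt X\log^3X)$, and hence

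$$\Pr\big(B(X,\tau)>\tau^2\sqrt X\log^6X\big)=O(\log^{-3}X).$$

These probabilities are summable over $X=2^L$ and $\tau=1,2,4,\dots,2^L$. By the Borel–Cantelli lemma and the monotonicity of $B$, almost surely

$$B(X,\tau)=O(\tau^2\sqrt X\log^6X)$$

for all large $X$ and all $1\le\tau\le X$.

Fix an outcome with all the almost sure properties above, and let $\tau$ be as in part 2. By (10), for large $N$ every point counted by $D_N(\tau(N))$ lies in $E_N$. Thus $X\overline D(X)\le B(X,\tau(X))+O_\tau(1)$, which proves part 2. ∎
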